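# On the rates of approximation and learning with a single qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how deep a data re-uploading circuit on one qubit, with fixed encoding gates, must be to approximate a function of $d\ge2$ variables. Depth $L$ gives uniform error $O(L^{-\alpha/d})$ for every Hölder smoothness $\alpha>0$, and depth $O(\log^d(1/\epsilon))$ gives error $\epsilon$ for analytic functions. A covering number bound shows that additional qubits can reduce the gate count by at most a logarithmic factor in the first case and a constant factor in the second. For multivariable quantum signal processing, we characterize the approximable unitaries and implement every polynomial bounded by a constant less than one at nearly optimal cost. We also show that least squares with one qubit attains the minimax rate of nonparametric regression up to logarithms.

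## 1. Introduction

Parameterized quantum circuits are a basic model of quantum machine learning, and their expressive power has been studied extensively [17, 22, 27]. The smallest such model alternates data-dependent rotations with trainable gates on a single qubit [17]. For one input variable it is well understood, because it coincides with quantum signal processing (QSP), where the Fejér–Riesz theorem identifies the attainable polynomials [5, 11, 28].

We are concerned with several variables, where this tool is unavailable. Yu, Yao, Li and Wang [28] observed that a circuit of depth $L$ has about $L^d$ Fourier coefficients but only $O(L)$ parameters. They took this as evidence that one qubit is inadequate for multivariate functions. Universality nevertheless holds, both with tunable encoding frequencies [18] and with fixed ones [19]. The cost of replacing a tunable gate by fixed gates was quantified in [10, 23].

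The same model is known as multivariable QSP [21]. The characterization of its polynomials conjectured in [21] is false [13], and further necessary or sufficient conditions appear in [9]. Approximate implementations can be assembled from univariate gadgets, at a cost that depends on a formula for the target [20]. These works leave open *how many gates one qubit needs for a general multivariate function, and whether this is more than many qubits need*. To our knowledge, no bound with the optimal exponent was known for any $d\ge2$.

We answer this question with an idea that Yang, Feng and Zhou [26] used for convolutional networks. They run a good shallow network one neuron at a time through six channels, adding each output to an accumulator with a small gain. The product of the layer norms then stays under control, and the entropy is nearly linear in the depth. We treat a Fourier sum as the shallow network and the qubit as the accumulator. The new difficulties are that this accumulator is noncommutative and that the small gain cannot be undone at the output. Our results are the following.

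1. One qubit approximates Hölder functions at the rate $L^{-\alpha/d}$ for all $\alpha>0$. For functions analytic in a strip of width $\rho$, depth $O((\rho^{-1}\log(1/\epsilon))^d)$ gives any error $\epsilon\le\rho/2$.
2. The second bound is optimal up to a constant and the first up to a logarithm, even among circuits on arbitrarily many qubits.
3. A continuous map $\mathbb T^d\to SU(2)$ is a limit of circuits if and only if it is null-homotopic. Every polynomial of degree $n$ bounded by $b<1$ is implemented to accuracy $\epsilon$ with $O((n\log(n/\epsilon))^d)$ queries.
4. Least squares over these circuits is minimax optimal up to logarithms.

Section 2 defines the model and gives its approximation rates and covering numbers. Sections 3 and 4 treat signal processing and regression, and Section 5 lists what remains open. The longer proofs are in the Supplementary Materials.

### 1.1. Notations

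Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with $d$ fixed. We write $\sigma_x,\sigma_y,\sigma_z$ for the Pauli matrices, $\mathfrak{su}(2)$ for the real span of $i\sigma_x,i\sigma_y,i\sigma_z$, and $\|\cdot\|$ for the operator norm. A *polynomial of degree $K$* is a trigonometric polynomial of degree at most $K$ in each variable.

If a scalar or matrix function $F$ on $\mathbb T^d$ extends holomorphically to $\{z:|\operatorname{Im}z|_\infty<\rho\}$, then $\|F\|_\rho$ is its supremum norm there. For a polynomial of degree $K$, the maximum principle gives
$$\|F\|_\rho\le e^{dK\rho}\|F\|_{L^\infty}.\tag{1.1}$$
Terms such as "real" and "$SU(2)$-valued" refer to real arguments. An $SU(2)$-valued $G$ has determinant one on the whole strip, so $\|G^{-1}\|_\rho=\|G\|_\rho$.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $d$ and on the parameters $\alpha,R,b$ below, but not on $\rho$, $\epsilon$, degrees or depths.

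## 2. Single-qubit networks

Let $W(t)=e^{it\sigma_z/2}$. For an even integer $L\ge2$, let $\mathcal U(L)$ be the set of circuits
$$U(x)=A_0\prod_{\ell=1}^L\big(W(x_1)A_{\ell,1}W(x_2)A_{\ell,2}\cdots W(x_d)A_{\ell,d}\big),\qquad A_0,A_{\ell,j}\in SU(2).\tag{2.1}$$
Products run from left to right, and $L$ is called the depth. Only the constant gates are trainable. Since $L$ is even, $U$ is defined on $\mathbb T^d$. Measuring $\sigma_z$ in the state $U(x)|0\rangle$ gives the function class
$$\mathcal{QNN}(L)=\{|U_{11}|^2-|U_{21}|^2:U\in\mathcal U(L)\}.$$

Depths add when circuits are multiplied. Conjugation by $i\sigma_x$ turns $W(t)$ into $W(-t)$, so the sign of each upload can be chosen freely. Hence, with $s_j=x_1+\dots+x_j$,
$$W(2k\cdot x)\in\mathcal U(2)\quad(k\in\{-1,0,1\}^d),\qquad W(s_j)AW(-s_j)\in\mathcal U(2)\quad(A\in SU(2)).\tag{2.2}$$
For the second inclusion, insert $A$ after the $j$-th upload of the first layer and reverse all signs in the second layer. Taking $k=0$ shows that $\mathcal U(L)\subseteq\mathcal U(L+2)$.

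### 2.1. Approximation

Write $\alpha=r+\beta$ with an integer $r\ge0$ and $\beta\in(0,1]$, and let $C^\alpha$ be the Hölder space $C^{r,\beta}(\mathbb T^d)$. The outputs of the network lie in $[-1,1]$, so we fix $0<b<1$ and consider the classes of real functions
$$\mathcal H^\alpha(R,b)=\{h:\|h\|_{C^\alpha}\le R,\ \|h\|_{L^\infty}\le b\},\qquad\mathcal A_\rho(b)=\{h:\|h\|_\rho\le b\}.$$

**Theorem 2.1.** *Let $d\ge2$.*

1. *For all $\alpha,R>0$,*
$$\sup_{h\in\mathcal H^\alpha(R,b)}\ \inf_{f\in\mathcal{QNN}(L)}\|h-f\|_{L^\infty}\lesssim L^{-\alpha/d}.$$
2. *If $0<\rho\le1$ and $0<\epsilon\le\rho/2$, then every $h\in\mathcal A_\rho(b)$ is within $\epsilon$ of $\mathcal{QNN}(L)$ in the uniform norm, for some $L\lesssim(\rho^{-1}\log(1/\epsilon))^d$.*

Table 1 compares this with earlier results. The exponent $\alpha/d$ was reached in [27] with a number of qubits that grows with the accuracy.

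| | Qubits | Target | Size for error $\epsilon$ |
|---|---|---|---|
| [28] | 1, fixed encoding | $d=1$ | order of the Fourier degree |
| [18] | 1, tunable encoding | continuous | universality |
| [19] | 1, fixed encoding | continuous | universality |
| [27] | $O(\log(1/\epsilon))$ | Hölder, off a small set | $\epsilon^{-d/\alpha}$ up to logarithms |
| Theorem 2.1 | 1, fixed encoding | Hölder | $O(\epsilon^{-d/\alpha})$ |
| Theorem 2.1 | 1, fixed encoding | analytic | $O(\log^d(1/\epsilon))$ |

*Table 1. Approximation by data re-uploading circuits.*

Theorem 2.1 follows from a statement about the whole unitary.

**Theorem 2.2.** *Let $d\ge1$ and $F:\mathbb T^d\to\mathfrak{su}(2)$.*

1. *If $\|F\|_{C^\alpha}\le R$, then $\inf_{U\in\mathcal U(L)}\|e^F-U\|_{L^\infty}\lesssim L^{-\alpha/d}$.*
2. *If $\|F\|_\rho\le R$ with $0<\rho\le1$, and $0<\epsilon\le1/2$, then $\|e^F-U\|_{L^\infty}\le\epsilon$ for a circuit $U$ of depth*
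$$L\lesssim\rho^{-d}\big(\log^d(1/\epsilon)+\lambda\log^d\lambda\big),\qquad\lambda=\log(8/\rho).$$

The first step is to run a Fourier sum sequentially. Put
$$\Omega(c)=\begin{pmatrix}0&c\\-\bar c&0\end{pmatrix},\qquad\text{so that}\quad\Omega(1)=i\sigma_y,\quad\Omega(i)=i\sigma_x,\quad W(t)\Omega(c)W(-t)=\Omega(e^{it}c).$$
Let $p(x)=\sum_{|k|_\infty\le K}c_ke^{ik\cdot x}$ with $K\ge1$. Set $N=(2K+1)^d$ and $\nu=(1,2K+1,\dots,(2K+1)^{d-1})$. The numbers $\nu\cdot k$ are $N$ consecutive integers. Taking the frequencies in increasing order of $\nu\cdot k$, define the *sweep*
$$S_p(x)=\prod_kW(k\cdot x)B_kW(-k\cdot x),\qquad B_k=\frac{I+\Omega(c_k)}{\sqrt{1+|c_k|^2}}\in SU(2).\tag{2.3}$$

Adjacent encoding gates merge into $W((k'-k)\cdot x)$, so only the changes of frequency have to be paid for. Consider the path that starts at $0$, visits the frequencies in order, and returns to $0$. Its first and last steps have $\ell^\infty$-length $K$. It has $(2K+1)^{d-1}-1$ steps of length $2K$ between rows, and all other steps have length one. Its total length is at most $2N$, and (2.2) gives
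$$S_p(2\,\cdot)\in\mathcal U(4N).\tag{2.4}$$

The usual error bounds for product formulas involve $\sum_k|c_k|$, which can be of order $\sqrt N\|p\|_{L^\infty}$. For the order chosen above, the loss is only logarithmic.

**Lemma 2.3.** *Let $\rho>0$ and $\Lambda=1+\log N$. If $\Lambda\|p\|_\rho\le1/2$, then*
$$\|S_p-I-\Omega(p)\|_\rho\le3\Lambda\|p\|_\rho^2.$$

The circuits (2.4) produce only off-diagonal terms with even frequencies. Finitely many conjugations remove both restrictions.

**Lemma 2.4.** *There is $c_0=c_0(d)>0$ with the following property. Let $0<\rho\le1$, and let $F$ be an $\mathfrak{su}(2)$-valued polynomial of degree $K\ge2$ with $\|F\|_\rho\log K\le c_0$. Then some circuit $S$ of depth $\lesssim K^d$ satisfies*
$$\|S-I-F\|_\rho\lesssim\|F\|_\rho^2\log K.$$

In [26], a large output weight compensates for the small gain. A circuit has no such weight, and repeating a weak sweep $r$ times leaves an error of order $1/r$. We instead correct the error of each sweep by a further sweep.

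**Lemma 2.5.** *There is $c_1=c_1(d)\in(0,1/2]$ with the following property. Let $0<\rho\le1$, and let $G$ be $SU(2)$-valued with $\|G-I\|_\rho\le\delta\le c_1/\log(2/\rho)$. For every $a\ge1$, some circuit $U$ of depth $\lesssim(a/\rho)^d$ satisfies*
$$\|U-G\|_{\rho/2}\le e^{-a}\delta.$$

The cost depends only on the width and the *relative* accuracy. This is why the Hölder rate has no logarithmic loss.

**Remark 2.6.** Several ingredients have precedents. The first-order behavior of (2.3) is the small-tip-angle approximation of magnetic resonance imaging [16]. For $d=1$, (2.3) is a nonlinear Fourier series [1], and QSP phases were constructed iteratively from small $\ell^1$ data in [4]. The logarithm in Lemma 2.3 is that of triangular truncation [8]. Lemma 2.5 is a Newton iteration on shrinking strips, as in KAM theory [12]. Product formulas were used to approximate univariate loops in [14, 15].

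### 2.2. Covering number

We compare one qubit with a much larger model. Consider circuits of at most $L$ gates on any number of qubits, started in $|0\cdots0\rangle$. Each gate is either a constant unitary on at most two qubits or a one-qubit gate $W(w\cdot x)$ with $|w|_\infty\le M$. Let $\mathcal{QC}(L,M)$ consist of the expectations of $\sigma_z$ on the first qubit, as functions of $x\in[0,2\pi]^d$. Then $\mathcal{QNN}(L)\subseteq\mathcal{QC}(2dL+1,1)$.

Write $\mathcal N(\epsilon,\mathcal F)$ for the covering number in the uniform norm. The entropy bound of [26] is nearly linear in the depth when the product of the layer norms is controlled. For circuits this product equals one, and the resulting estimate is essentially known [2].

**Lemma 2.7.** *For $L\ge2$, $M\ge1$ and $0<\epsilon\le1/2$,*
$$\log\mathcal N(\epsilon,\mathcal{QC}(L,M))\lesssim L\log(LM/\epsilon),\qquad\log\mathcal N(\epsilon,\mathcal U(L))\lesssim L\log(L/\epsilon).$$

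*Proof.* At most $2L+1$ qubits are used or measured, so there are at most $(CL^2)^L$ choices of gate types and positions. Since all gates are unitary, changing each by at most $\epsilon/(2L)$ changes their product by at most $\epsilon/2$ and the expectation by at most $\epsilon$. A net of this accuracy needs at most $(CL/\epsilon)^{32}$ points for a constant gate and $(CLM/\epsilon)^d$ points for an encoding gate. Multiplying these counts gives the first bound. The second follows in the same way. ∎

**Theorem 2.8.** *Fix $\kappa>0$, and let $L\ge2$ and $1\le M\le L^\kappa$. The following hold with constants that also depend on $\kappa$.*

1. $\displaystyle\sup_{h\in\mathcal H^\alpha(R,b)}\inf_{f\in\mathcal{QC}(L,M)}\|h-f\|_{L^\infty}\gtrsim(L\log L)^{-\alpha/d}$.
2. *There is $c>0$ such that, if $0<\rho\le1$, $0<\epsilon\le c\rho$, and every $h\in\mathcal A_\rho(b)$ is within $\epsilon$ of $\mathcal{QC}(L,M)$, then $L\gtrsim(\rho^{-1}\log(1/\epsilon))^d$.*

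*Proof.* If a class $\mathcal F$ is approximated within $\epsilon$, Lemma 2.7 gives
$$\log\mathcal N(2\epsilon,\mathcal F)\lesssim L\log(L/\epsilon).\tag{2.5}$$
For the Hölder class and small $\epsilon$, the left side is $\gtrsim\epsilon^{-d/\alpha}$ [7]. This contradicts (2.5) when $\epsilon=c'(L\log L)^{-\alpha/d}$ and $c'$ is small enough.

For the second part, let $n=\lfloor\log(1/\epsilon)/(2d\rho)\rfloor$ and $T=(\rho^{-1}\log(1/\epsilon))^d$. By (1.1), $\mathcal A_\rho(b)$ contains all real polynomials of degree $n$ and uniform norm at most $b\sqrt\epsilon$. Comparing volumes gives, for small $c$,
$$\log\mathcal N(2\epsilon,\mathcal A_\rho(b))\ge(2n+1)^d\log\frac b{4\sqrt\epsilon}\gtrsim T\log(1/\epsilon).$$
If $L\le T$, then $L\le\epsilon^{-2d}$, so (2.5) yields $L\gtrsim T$. ∎

**Remark 2.9.** If the gates must depend continuously on the target, the lower bound for $\mathcal{QNN}(L)$ on the Hölder class improves to $L^{-\alpha/d}$, by the bound on nonlinear widths in [3]. Our construction has this continuity. Its degrees and repetition counts are fixed in advance, and every gate is obtained from the target by continuous operations. It is therefore optimal up to a constant among continuous constructions.

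## 3. Multivariable quantum signal processing

In signal processing one wants to prescribe the unitary or one of its entries. Once an arbitrarily small error is allowed, the only obstruction is topological.

**Theorem 3.1.** *Let $G:\mathbb T^d\to SU(2)$ be continuous, and put $E_L=\inf_{U\in\mathcal U(L)}\|G-U\|_{L^\infty}$.*

1. *If $G$ is not null-homotopic, then $E_L=2$ for all $L$.*
2. *If $G$ is null-homotopic, then $E_L\to0$. Moreover, $E_L=O(L^{-\alpha/d})$ if $G\in C^\alpha$, and $E_L=O(e^{-cL^{1/d}})$ if $G$ is real analytic. These constants depend on $G$.*

Since $SU(2)$ is a three-sphere, every $G$ is null-homotopic when $d\le2$. For $d\ge3$ both cases occur. There is no obstruction when only one entry is prescribed.

**Theorem 3.2.** *Let $d,n\ge2$ and $0<\epsilon\le1/2$. For every complex polynomial $p$ of degree $n$ with $\|p\|_{L^\infty}\le b<1$, there is $U\in\mathcal U(L)$ such that*
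$$\|U_{12}-p\|_{L^\infty}\le\epsilon,\qquad L\lesssim(n\log(n/\epsilon))^d.$$

Lemma 2.7 and the volume argument above show that $L\gtrsim n^d/\log n$ is necessary already for $\epsilon=b/8$.

Theorem 3.2 also applies to operators. Let $V_1,\dots,V_d$ be commuting unitary matrices. Replace $W(x_j)$ by the controlled gate $\operatorname{diag}(V_j,I)$ in odd layers and by $\operatorname{diag}(I,V_j^{-1})$ in even layers. On a joint eigenvector with eigenvalues $e^{ix_j}$, these gates act as $e^{\pm ix_j/2}W(x_j)$, and the scalar factors cancel. One block of the resulting circuit is thus within $\epsilon$ of $\sum_kc_kV_1^{k_1}\cdots V_d^{k_d}$. This uses one ancilla qubit and requires no normalization by $\sum_k|c_k|$.

The original model of Rossi and Chuang [21] allows any order of the variables but only one phase per query. In our basis, its sequences are
$$e^{i\phi_0\sigma_x}\prod_{\ell=1}^LW(x_{j_\ell})e^{i\phi_\ell\sigma_x}.\tag{3.1}$$
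They are *symmetric*, meaning that $U(-x)=\sigma_xU(x)\sigma_x$.

**Proposition 3.3.** *If $F$ is symmetric, Theorem 2.2 also holds for sequences (3.1) of length at most $L$.*

In particular, the same rates hold in this model for $e^{ig\sigma_x}$ whenever $g$ is real and even.

**Remark 3.4.** The case $d=1$ has a consequence for loop groups. Oswald and Shingel [14] raised the problem of the rate at which $C^\alpha$ loops in $SU(m)$ are approximated by $SU(m)$-valued polynomials of degree $n$. They obtained $O(n^{-\alpha+\eta})$ for $\alpha>1$ and any $\eta>0$ [15].

Such a loop is a finite product of $C^\alpha$ loops near the identity, because $SU(m)$ is simply connected. Choose a basis $\xi_i$ of $\mathfrak{su}(m)$ whose elements lie in $2\times2$ principal blocks. In the local coordinates $(t_i)\mapsto\prod_ie^{t_i\xi_i}$, each factor equals $\prod_ie^{f_i\xi_i}$ with $f_i\in C^\alpha$. Theorem 2.2 then gives the Jackson rate $O(n^{-\alpha})$ for every $\alpha>0$.

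## 4. Regression

Let $(X_i,Y_i)$, $i\le n$, be independent copies of a random vector $(X,Y)\in[0,1]^d\times\mathbb R$ with $\mathbb E\exp(cY^2)<\infty$ for some $c>0$. Let $\mu$ be the law of $X$ and $h(x)=\mathbb E[Y\mid X=x]$. We assume that $h$ extends to $\mathbb T^d$ with $\|h\|_{C^\alpha}\le R$. By extension and a smooth cutoff, this covers every Hölder ball on the cube. Consider the estimator
$$\widehat f_n\in\operatorname*{argmin}_{f\in\mathcal F_n}\sum_{i=1}^n(f(X_i)-Y_i)^2,\qquad\mathcal F_n=\{2Rf:f\in\mathcal{QNN}(L_n)\}.$$
The gates are unconstrained, and the output scale does not grow with $n$.

**Theorem 4.1.** *Let $d\ge2$ and $\alpha>0$. If $L_n\asymp(n/\log^3n)^{d/(2\alpha+d)}$, then*
$$\mathbb E\|\widehat f_n-h\|_{L^2(\mu)}^2\lesssim\Big(\frac{\log^3n}n\Big)^{\frac{2\alpha}{2\alpha+d}},$$
*with a constant that also depends on the moment assumption.*

*Proof.* As in [26], we use [6, Appendix B, Lemma 18]. Under the moment assumption, for bounded $h$ and a class bounded by $\log n$, it gives
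$$\mathbb E\|\widehat f_n-h\|_{L^2(\mu)}^2\lesssim\frac{\log^2n}n\Big(1+\log\mathcal N\big((n\log n)^{-1},\mathcal F_n\big)\Big)+\inf_{f\in\mathcal F_n}\|f-h\|_{L^2(\mu)}^2.$$
Our class is bounded by $2R\le\log n$ for large $n$. Lemma 2.7 and Theorem 2.1, applied to $h/(2R)$, bound the right side by a constant times $L_n\log^3n/n+L_n^{-2\alpha/d}$. The choice of $L_n$ balances these terms. ∎

The minimax rate is $n^{-2\alpha/(2\alpha+d)}$ [24], so the exponent is optimal.

## 5. Conclusion

For Hölder and analytic targets in fixed dimension, one qubit with a fixed encoding needs essentially no more gates than a general circuit. It also attains the optimal statistical exponent, and its limitations as a signal processor are topological once a small error is allowed.

Several questions remain. A logarithmic gap is left for Hölder classes when the gates may depend discontinuously on the target. Our constants grow at least exponentially in $d$ and deteriorate as $b\to1$. We also do not characterize the polynomials that are attained exactly.

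## Supplementary Materials

### A. Proofs for Section 2

#### A.1. Proof of Lemma 2.3

Put $\delta=\|p\|_\rho$ and $H_k(x)=\Omega(c_ke^{ik\cdot x})$, extended holomorphically. Write $k<k'$ for $\nu\cdot k<\nu\cdot k'$. Expanding (2.3) gives
$$S_p=\gamma\Big(I+\Omega(p)+\sum_{r\ge2}D_r\Big),\qquad D_r=\sum_{k_1<\dots<k_r}H_{k_1}\cdots H_{k_r},$$
where $\gamma=\prod_k(1+|c_k|^2)^{-1/2}$. By Parseval's identity, $0\le1-\gamma\le\frac12\sum_k|c_k|^2\le\delta^2/2$.

The order is defined by a linear functional, so modulating the terms amounts to translating $p$. With $p^*(z)=\overline{p(\bar z)}$ and real $t$,
$$H(z,t):=\sum_kH_k(z)e^{i(\nu\cdot k)t}=\begin{pmatrix}0&p(z+t\nu/2)\\-p^*(z-t\nu/2)&0\end{pmatrix}.$$
Hence $\|H(z,t)\|\le\delta$ throughout the strip.

Let $\chi(t)=\sum_{j=1}^{N-1}e^{-ijt}$, and let integrals be normalized averages over $[-\pi,\pi]$. For integers $|j|<N$ we have $\int\chi(t)e^{ijt}dt=\mathbf 1_{\{j>0\}}$. Also $|\chi(t)|\le\min\{N,\pi/|t|\}$, so $\int|\chi|\le\Lambda$.

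Apply this identity to each of the $r-1$ constraints in $D_r$. With $t_0=t_r=0$,
$$D_r(z)=\int\chi(t_1)\cdots\chi(t_{r-1})\prod_{j=1}^rH(z,t_{j-1}-t_j)\,dt_1\cdots dt_{r-1}.$$
Thus $\|D_r\|_\rho\le\Lambda^{r-1}\delta^r$. Since $\Lambda\delta\le1/2$,
$$\|S_p-I-\Omega(p)\|_\rho\le2\Lambda\delta^2+\tfrac12\delta^2(1+\delta)\le3\Lambda\delta^2.\qquad∎$$

#### A.2. Proof of Lemma 2.4

Let $\mathcal G$ be the group generated by the constants in $SU(2)$ and the maps $W(s_j)AW(-s_j)$. This generating set is closed under inversion, so every element of $\mathcal G$ is a circuit by (2.2). Let $\mathcal M$ be the real span of $\{g(i\sigma_y)g^{-1}:g\in\mathcal G\}$. It is invariant under conjugation by $\mathcal G$.

*Step 1: $\mathcal M$ contains every $\mathfrak{su}(2)$-valued polynomial.* Let $\mathcal V$ be the vector space of real polynomials $v$ such that $v\xi\in\mathcal M$ for all $\xi\in\mathfrak{su}(2)$. Constant conjugations act on $\mathfrak{su}(2)$ by all rotations, so $1\in\mathcal V$.

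Averaging an element of $\mathcal M$ with its conjugate by $i\sigma_\mu$ isolates its $i\sigma_\mu$ component, for $\mu\in\{x,y,z\}$. Therefore all three coefficient functions of any element of $\mathcal M$ lie in $\mathcal V$.

Choose $A\in SU(2)$ with $A\sigma_zA^{-1}=\sigma_y$, and put $g=W(s_j)AW(-s_j)$. For $v\in\mathcal V$,
$$g(iv\sigma_z)g^{-1}=v\,\Omega(e^{is_j})=iv(\sin s_j\,\sigma_x+\cos s_j\,\sigma_y)\in\mathcal M.$$
So $\mathcal V$ is closed under multiplication by $\sin s_j$ and $\cos s_j$. These functions generate all real polynomials, because $x_j=s_j-s_{j-1}$ with $s_0=0$.

*Step 2: a decomposition with boundedly many terms.* Put $\Pi v(x)=2^{-d}\sum_{\omega\in\{0,1\}^d}v(x+\pi\omega)$. Let $\varphi$ run over the functions $\cos(k\cdot x)$ and $\sin(k\cdot x)$ with $k\in\{0,1\}^d$. Then
$$\sum_\varphi\varphi(x)\varphi(x+\pi\omega)=\sum_{k\in\{0,1\}^d}\cos(\pi k\cdot\omega)=2^d\mathbf 1_{\{\omega=0\}},$$
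and so $v=\sum_\varphi\varphi\,\Pi(\varphi v)$ for every $v$.

Apply this to the coefficients in $F=\sum_\mu F_\mu\,i\sigma_\mu$. By Step 1, each of the finitely many functions $\varphi\,i\sigma_\mu$ is a fixed real combination of conjugates of $i\sigma_y$. Consequently,
$$F=\sum_{l=1}^{l_0}p_l\,g_l(i\sigma_y)g_l^{-1},$$
where $l_0$ and $g_l\in\mathcal G$ depend only on $d$, and each $p_l$ is a fixed real multiple of some $\Pi(\varphi F_\mu)$.

Each $p_l$ is real, has degree $K+1$, and is $\pi$-periodic in every variable. Hence $p_l(x)=q_l(2x)$ for a real polynomial $q_l$ of degree $K$, with $\|q_l\|_{2\rho}=\|p_l\|_\rho\lesssim\|F\|_\rho$.

*Step 3: the circuit.* Let $S(x)=\prod_lg_l(x)S_{q_l}(2x)g_l(x)^{-1}$. By (2.4), its depth is $\lesssim K^d$. For small $c_0$, Lemma 2.3 applies to every $q_l$. Since $\|g_l\|_\rho\lesssim1$, the $l$-th factor equals
$$I+p_l\,g_l(i\sigma_y)g_l^{-1}+O(\|F\|_\rho^2\log K)$$
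in the norm $\|\cdot\|_\rho$. Multiplying these $l_0$ factors proves the lemma. ∎

#### A.3. Proof of Lemma 2.5

*Step 1: truncation.* Let $\mathcal J_K$ be convolution with the tensor Jackson kernel of degree $K$. This kernel is even and nonnegative, has integral one, and has first absolute moment at most $C_0/K$ [25]. The mean value theorem and Cauchy's estimate give
$$\|F-\mathcal J_KF\|_{\rho'-\eta}\le\frac{C_0}K\max_j\|\partial_jF\|_{\rho'-\eta}\le\frac{C_0}{K\eta}\|F\|_{\rho'}\qquad(0<\eta<\rho').$$
Let $0<\tau<\rho$, and apply this $r$ times with $\eta=\tau/r$. If $K\ge eC_0r/\tau$, then $\widetilde F=F-(\mathrm{Id}-\mathcal J_K)^rF$ is a polynomial of degree $K$ with
$$\|F-\widetilde F\|_{\rho-\tau}\le e^{-r}\|F\|_\rho.\tag{A.1}$$
It is $\mathfrak{su}(2)$-valued if $F$ is.

*Step 2: one correction.* We claim that there is $C_1=C_1(d)$ with the following property. Suppose that $G$ is $SU(2)$-valued, $\|G-I\|_\rho\le\delta$, $0<\tau<\rho\le1$, $m\ge1$, and
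$$C_1\delta\log(2m/\tau)\le e^{-m}.\tag{A.2}$$
Then some circuit $S$ of depth $\lesssim(m/\tau)^d$ satisfies
$$\|S^{-1}G-I\|_{\rho-\tau}\le e^{-m}\delta.\tag{A.3}$$

For large $C_1$, (A.2) implies $\delta\le1$. The traceless part $F=G-\frac12(\operatorname{tr}G)I$ is $\mathfrak{su}(2)$-valued. From $\det G=1$ we get $\operatorname{tr}(G-I)=-\det(G-I)$. Thus
$$\|G-I-F\|_\rho\le\delta^2/2,\qquad\|F\|_\rho\le2\delta.$$

Use (A.1) with $r=\lceil m\rceil+3$ and $2\le K\lesssim m/\tau$. Then $\|F-\widetilde F\|_{\rho-\tau}\le e^{-m}\delta/4$ and $\|\widetilde F\|_{\rho-\tau}\le3\delta$. Since $\log K\lesssim\log(2m/\tau)$, Lemma 2.4 applies to $\widetilde F$ when $C_1$ is large. It gives a circuit $S$ of the required depth with
$$\|S-G\|_{\rho-\tau}\le\tfrac14e^{-m}\delta+C\delta^2\log K\le\tfrac13e^{-m}\delta.$$
As $\|S^{-1}\|_{\rho-\tau}=\|S\|_{\rho-\tau}\le3$, (A.3) follows.

*Step 3: iteration.* Put $m_j=(3/2)^j$, and let $J$ be the first index with $m_J\ge a+2$. For $0\le j\le J$, define
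$$\tau_j=\frac\rho{24}\max\{m_j^{-1/2},(m_j/m_J)^{1/2}\}.$$
Then $\sum_j\tau_j\le\frac\rho{12}(1-\sqrt{2/3})^{-1}<\rho/2$. The numbers $\delta_j=\delta e^{2-2m_j}$ satisfy $\delta_0=\delta$ and $\delta_{j+1}=e^{-m_j}\delta_j$. Moreover,
$$e^{m_j}\delta_j\log(2m_j/\tau_j)\le\delta e^{2-m_j}\log(48m_j^{3/2}/\rho)\lesssim\delta\log(2/\rho)\le c_1.$$
For small $c_1$, condition (A.2) therefore holds for every triple $(\delta_j,m_j,\tau_j)$.

Starting from $G_0=G$, Step 2 yields circuits $S_j$ and residuals $G_{j+1}=S_j^{-1}G_j$ on successively narrower strips, with
$$\|G_{J+1}-I\|_{\rho/2}\le\delta_{J+1}\le e^{-a-2}\delta.$$
The circuit $U=S_0\cdots S_J$ satisfies $U-G=GG_{J+1}^{-1}(I-G_{J+1})$, so $\|U-G\|_{\rho/2}\le4e^{-a-2}\delta\le e^{-a}\delta$. Its depth is at most a constant times
$$\sum_{j=0}^J(m_j/\tau_j)^d\le(24/\rho)^d\sum_{j=0}^J(m_jm_J)^{d/2}\lesssim(a/\rho)^d.\qquad∎$$

#### A.4. Proof of Theorem 2.2

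*Part 1.* By Jackson's theorem [25], convolution with suitable real even kernels gives $\mathfrak{su}(2)$-valued polynomials $F_j$ of degree $2^j$ with $\|F-F_j\|_{L^\infty}\lesssim2^{-j\alpha}$. Put $F_{-1}=0$ and $\rho_j=2^{-j}$. By (1.1), $\|F_j-F_{j-1}\|_{\rho_j}\lesssim2^{-j\alpha}$. Summing these bounds gives $\|F_j\|_{\rho_j}\lesssim1$.

For an integer $r\ge1$, let $G_j=e^{-F_{j-1}/r}e^{F_j/r}$. The inequality $\|e^A-e^B\|\le e^{\max\{\|A\|,\|B\|\}}\|A-B\|$ gives
$$\|G_j-I\|_{\rho_j}\le\delta_j:=C2^{-j\alpha}/r,$$
with $C$ independent of $j$ and $r$. Since $(j+1)2^{-j\alpha}$ is bounded, we can fix $r=r(d,\alpha,R)$ such that $\delta_j\le c_1/\log(2/\rho_j)$ for all $j\ge0$.

Given $J\ge0$, apply Lemma 2.5 to each $G_j$, $j\le J$, with $a_j=1+(\alpha+1)(J-j)$. We obtain circuits $U_j$ with
$$\|U_j-G_j\|_{L^\infty}\lesssim2^{-J\alpha}2^{-(J-j)}.$$
We have $(G_0\cdots G_J)^r=e^{F_J}$, and on the real torus the errors of unitary factors add. Hence $U=(U_0\cdots U_J)^r$ satisfies $\|U-e^F\|_{L^\infty}\lesssim2^{-J\alpha}$. Its depth is at most
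$$C'r\sum_{j=0}^J2^{jd}(1+J-j)^d\le C''2^{Jd}.$$
Take the largest $J$ with $C''2^{Jd}\le L$. If there is none, then $L$ is bounded and the claim is trivial.

*Part 2.* We may assume $R\ge1$. Set
$$r=\lceil2R\lambda/c_1\rceil,\qquad a=\log(2Re^{8R}\lambda/c_1).$$
Then $\|e^{F/r}-I\|_\rho\le2R/r\le c_1/\lambda$. Lemma 2.5 gives a circuit $V$ of depth $\lesssim(\rho^{-1}\log\lambda)^d$ with $\|V-e^{F/r}\|_{\rho/2}\le2Re^{-a}/r$.

On this strip, $V$, $V^{-1}$ and $e^{F/r}$ have norm at most $1+4R/r$. As in [26], the accumulated amplification is bounded, since $(1+4R/r)^r\le e^{4R}$. Telescoping gives
$$\|V^{-r}e^F-I\|_{\rho/2}\le e^{4R}\|e^F-V^r\|_{\rho/2}\le2Re^{8R}e^{-a}=c_1/\lambda.$$
Apply Lemma 2.5 to $V^{-r}e^F$, with width $\rho/2$ and accuracy parameter $\log(e/\epsilon)$. This gives a circuit $V'$ of depth $\lesssim(\rho^{-1}\log(1/\epsilon))^d$ within $\epsilon$ of $V^{-r}e^F$ on the real torus. The circuit $U=V^rV'$ has the required error and depth. ∎

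#### A.5. Proof of Theorem 2.1

Take $F=\frac i2\arccos(h)\sigma_y$. The output of $e^F$ is $h$, and the outputs of two unitaries differ by at most twice their distance. The function $\arccos$ is holomorphic in the unit disc and $b<1$. Therefore $\|F\|_{C^\alpha}\lesssim1$ in the first case and $\|F\|_\rho\lesssim1$ in the second.

Both claims now follow from Theorem 2.2. In the second case, $d\ge2$ and $\epsilon\le\rho/2$ imply $\lambda\log^d\lambda\lesssim\lambda^d\lesssim\log^d(1/\epsilon)$. ∎

### B. Proofs for Section 3

#### B.1. Proof of Theorem 3.1

The set $\mathcal U(L)$ is a continuous image of a power of $SU(2)$, so it is path connected. It contains $I$, and thus every circuit is null-homotopic. If $\|G-U\|_{L^\infty}<2$, then $G(x)$ and $U(x)$ are never antipodal on the three-sphere, so $G$ and $U$ are homotopic. This proves the first part.

If $G$ is null-homotopic, subdivide a homotopy to obtain $H_0=I,H_1,\dots,H_m=G$ with $\|H_i-H_{i-1}\|_{L^\infty}<1/2$. Real analytic maps into the sphere are dense, since one can approximate by polynomials in $\mathbb R^4$ and normalize. We may therefore take $H_1,\dots,H_{m-1}$ real analytic.

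Then $G=\prod_ie^{F_i}$, where $F_i=\log(H_{i-1}^{-1}H_i)$ is $\mathfrak{su}(2)$-valued and at least as regular as $G$. Theorem 2.2, applied to each factor, gives both rates. If $G$ is only continuous, first approximate each $F_i$ by a polynomial. ∎

#### B.2. Proof of Theorem 3.2

Put $b'=(1+b)/2$ and $\rho=\min\{1,\log(b'/b)\}/(dn)$. By (1.1), $\|p\|_\rho=\|p^*\|_\rho\le b'$. The function $\psi(u)=\arcsin(\sqrt u)/\sqrt u$ is holomorphic for $|u|<1$ and has nonnegative Taylor coefficients. Hence $F=\psi(pp^*)\Omega(p)$ is $\mathfrak{su}(2)$-valued with $\|F\|_\rho\le\pi/2$.

On the real torus $\Omega(p)^2=-|p|^2I$, so
$$e^F=\sqrt{1-|p|^2}\,I+\Omega(p).$$
The upper right entry is $p$. The second part of Theorem 2.2 completes the proof, since $\lambda\log^d\lambda\lesssim\log^dn$ for $d\ge2$. ∎

#### B.3. Proof of Proposition 3.3

Symmetry is preserved by products, inverses, exponentials, traceless parts and convolution with even kernels. Products of sequences (3.1) are again such sequences. The proofs in A.3 and A.4 therefore carry over once Lemma 2.4 is established for symmetric $F$, with $S$ of the form (3.1).

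For such an $F$, the coefficient $F_x$ is even, while $F_y$ and $F_z$ are odd. So $p=F_y+iF_x$ and $q=F_z$ have purely imaginary Fourier coefficients. With $A=e^{-i\pi\sigma_x/4}$,
$$F=\Omega(p)+A\Omega(q)A^{-1}.$$
All the gates $B_k$ in $S_p$ and $S_q$ then have the form $e^{i\phi\sigma_x}$. So do $A$ and the gate $i\sigma_x$ that reverses an upload. The frequency path of each sweep has $\ell^1$-length at most $2dN$.

Thus $S=S_pAS_qA^{-1}$ is a sequence (3.1) of length $\lesssim K^d$. Lemma 2.3 gives $\|S-I-F\|_\rho\lesssim\|F\|_\rho^2\log K$. ∎
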